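# Balanced Partition of Minimum Spanning Trees by a Depth-First Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job shared among $k$ machines is finished only when the largest share is. We study a geometric version: divide $n$ points in the plane into $k$ sets so that the heaviest of their minimum spanning trees is as light as possible. For fixed $k$ and $\varepsilon>0$, Andersson, Gudmundsson, Levcopoulos and Narasimhan obtained in $O(n\log n)$ time the approximation factors $4/3+\varepsilon$ for $k=2$ and $2+\varepsilon$ for $k\ge 3$. We prove both results by one short argument. For fixed $k$ and $\varepsilon$, it gives the factor $2k/(k+1)+\varepsilon$ within the same time bound.

## 1 Introduction

When several robots cut pieces from one sheet of metal, the completion time is set by the robot with the most work. Motivated by this shipbuilding task, Andersson, Gudmundsson, Levcopoulos and Narasimhan [1] studied the *Balanced Partition Minimum Spanning Tree problem* ($k$-BPMST). Write $M(X)$ for a minimum spanning tree (MST) of a point set $X$, and $|M(X)|$ for its weight.

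**Problem 1.** For a set $\mathcal S$ of $n\ge k$ points in the plane, find a partition $\mathcal S_1,\dots,\mathcal S_k$ of $\mathcal S$ of least *cost*, where the cost is $\max_i |M(\mathcal S_i)|$.

We denote the least cost by $\mathrm{opt}$. Empty parts are harmless, since each can be filled with a leaf taken from a tree with at least two vertices, without raising the cost.

The problem is NP-hard [1]. The main result of [1], its Theorems 1 and 2, is an $O(n\log n)$-time algorithm with factor $4/3+\varepsilon$ for $k=2$ and $2+\varepsilon$ for $k\ge3$. There, as here, the time bound treats $k$ and $\varepsilon$ as constants, and the model is the real RAM.

The proof in [1] starts from a lemma, quoted from a thesis, that splits a set in two so that each new MST has at most $2/3$ of the old weight and the total weight does not grow. A charging argument on the recursion tree then analyses repeated splitting. Finally, $k=2$ and $k\ge3$ receive separate algorithms and separate analyses.

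We keep two ideas from [1]: trying all groupings of a constant number of pieces, and merging optimal parts along short edges in the analysis. The simplification comes from two changes.

- A tree is split by cutting one depth-first walk. This replaces the two-way lemma, the recursion and the charging argument. Each of $m$ parts gets at most a fraction $2/(m+1)$ of the weight, rather than $2/m$, so $k=2$ is no longer a special case.
- The pieces to be grouped need not be light. It is enough that their edges are short, so they can be obtained by deleting the longest edges of the MST.

The ingredients have precedents. Cutting a tour into stretches goes back to Frederickson, Hecht and Kim [4], and Arkin, Hassin and Levin [2] applied it to doubled spanning trees. Leaving one path of the tree undoubled is a standard device for salesperson paths. The ratio $2k/(k+1)$ appears in work of Averbakh and Berman [3] and of Nagamochi and Okada [7] on $k$ salespersons in a tree. Their routes may share vertices, whereas each of our trees must stay within its own part. Regrouping the components left after deleting long MST edges is in the spirit of Guttmann-Beck and Hassin [5], who require parts of equal cardinality. Among later results, Karakawa, Morsy and Nagamochi [6] improve the constant in the fraction $2/m$ for Euclidean tree covers, and Qiao, Chen, Lin and Wang [8] give a polynomial-time 3-approximation in metric spaces when $k$ is part of the input.

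Section 2.1 shows how to split one tree, and Section 2.2 gives the algorithm and its analysis. The only outside result needed for the theorem is that an MST of $n$ points in the plane can be computed in $O(n\log n)$ time [9].

## 2 A $2k/(k+1)+\varepsilon$ approximation algorithm

The algorithm divides $\mathcal S$ into groups, decides how many of the $k$ parts each group receives, and splits the MST of each group accordingly. We begin with the last of these tasks.

### 2.1 SplitWalk

The procedure SplitWalk takes a tree $T=M(X)$ of weight $w$ and an integer $m\ge1$. Put $B=2w/(m+1)$, so that $B\le w$. We regard edges as segments, so a walk can be cut in the middle of an edge. Root $T$ at any vertex $r$, and call the distance from $r$ along $T$ the *depth*.

**step 1:** Let $z$ be a deepest leaf. Walk through $T$ depth-first from $r$, always leaving the branch that contains $z$ until last, and stop at $z$. This explores all of $T$.

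**step 2:** Cut the walk at the first moment when the explored portion of $T$ has weight $B$. The walk up to this moment is the first *stretch*. If $m>1$, cut the remainder into $m-1$ stretches of equal length.

**step 3:** Assign each point of $X$ to the earliest stretch that visits it.

**Lemma 1.** *Given $M(X)$ and $m\ge1$, SplitWalk partitions $X$ into $m$ possibly empty sets, each with an MST of weight at most $B=\frac{2}{m+1}|M(X)|$. It takes $O(\#X+m)$ time.*

*Proof.* The points of the first stretch are the vertices of a subtree of $T$ lying in the portion explored at the first cut. This subtree weighs at most $B$.

At any moment of the walk, the path from $r$ to the current position has been traversed once, and the rest of the explored portion twice. Hence
$$\text{length walked}=2\cdot(\text{weight explored})-(\text{current depth}).$$
Let $H$ be the depth of $z$, and let $h$ be the depth at the first cut. By the choice of $z$ we have $h\le H$, so the remainder of the walk has length
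$$(2w-H)-(2B-h)\;\le\;2w-2B\;=\;(m-1)B.$$
Each later stretch therefore has length at most $B$. Join the points assigned to it directly, in the order of their first visits. By the triangle inequality, this gives a path of weight at most $B$ on exactly these points.

Finding $z$ takes one traversal of $T$, and cutting the walk takes another. □

### 2.2 The approximation algorithm

Given $\mathcal S$, $k$ and $\varepsilon$, put $q=\lceil 2/\varepsilon\rceil$. The following steps serve for every $k$.

**step 1:** Compute $M(\mathcal S)$ and delete its $kq-1$ longest edges, or all its edges if it has fewer. Call the vertex sets of the resulting components *clusters*.

**step 2:** A *plan* is a partition of $\mathcal S$ into nonempty groups $G_1,\dots,G_p$, each a union of clusters, together with positive integers $m_1,\dots,m_p$ that sum to $k$. Try all plans, and keep one of least *value*
$$\max_j\ \frac{2}{m_j+1}\,|M(G_j)|.$$

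**step 3:** Use SplitWalk to divide each group $G_j$ of that plan into $m_j$ sets, and output these $k$ sets.

**Theorem 1.** *For fixed $k\ge2$ and $\varepsilon>0$, and any set of $n\ge k$ points in the plane, the algorithm finds in $O(n\log n)$ time a partition of cost at most*
$$\Big(\frac{2k}{k+1}+\varepsilon\Big)\,\mathrm{opt}.$$
*In particular, its factor is at most $4/3+\varepsilon$ for $k=2$, and less than $2+\varepsilon$ for $k\ge3$.*

*Proof.* By Lemma 1, the cost of the output is at most the value of the best plan. So it suffices to exhibit one plan whose value meets the bound. Fix an optimal partition $\mathcal S_1,\dots,\mathcal S_k$ with nonempty parts. Call an edge *short* if its length is at most $\mathrm{opt}/q$, and *long* otherwise.

We first show that only short edges survive step 1. Each $M(\mathcal S_i)$ weighs at most $\mathrm{opt}$, so it has at most $q-1$ long edges. The short edges of these $k$ trees thus form a forest on $\mathcal S$ with at most $kq$ components. The ends of any short edge are joined in $M(\mathcal S)$ by a path of short edges, since otherwise an exchange would make $M(\mathcal S)$ lighter. Hence the short edges of $M(\mathcal S)$ also form a forest on $\mathcal S$ with at most $kq$ components. So $M(\mathcal S)$ has at most $kq-1$ long edges, and step 1 deletes them all.

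Now start with the groups $\mathcal S_1,\dots,\mathcal S_k$. As long as a surviving edge joins two different groups, merge them. At the end, every group is a union of clusters. Giving each group the number of optimal parts it contains therefore defines a plan. A group $G$ made of $m\le k$ optimal parts is spanned by their $m$ trees and the $m-1$ short edges used to merge them. Hence
$$\frac{2}{m+1}|M(G)|\;\le\;\frac{2}{m+1}\Big(m+\frac{m-1}{q}\Big)\mathrm{opt}\;\le\;\Big(\frac{2k}{k+1}+\frac2q\Big)\mathrm{opt}.$$
Since $2/q\le\varepsilon$, this plan meets the bound.

For the running time, note that a plan is specified by giving a group label in $\{1,\dots,k\}$ to each of the at most $kq$ clusters and to each of the $k$ output sets. So there are at most $k^{k(q+1)}$ plans, a constant. Step 1 and the evaluation of each plan take $O(n\log n)$ time [9], and step 3 takes $O(n)$ time. □

## 3 Conclusion

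Both approximation theorems of [1] follow from one lemma about a depth-first walk and one merging argument. The resulting factor $2k/(k+1)+\varepsilon$ matches that of [1] for $k=2$ and is smaller for $k\ge3$. Taking $\varepsilon=2/(k+1)$ gives a 2-approximation in $O(n\log n)$ time for every fixed $k$.

The plane was used only to compute spanning trees quickly. With Prim's algorithm, the same factors hold in any finite metric space given by its distance matrix, in $O(n^2)$ time for fixed $k$ and $\varepsilon$. As in [1], the running time is exponential in $k$ and $1/\varepsilon$.
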